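# Safe Incremental Stabilization without Loss of Safe Motions: An Exact Criterion for Locally Trackable Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that makes a plant safe and incrementally input-to-state stable (δ-ISS) should also be *transparent*: it should execute the safe motions that it is commanded to execute. We determine when such controllers exist for all compact subsets of the constraint set. The plant is control-affine and may be underactuated, with an open safe set and an open convex input set. We assume a safe controlled equilibrium and a local tracking metric. Under these assumptions, the controllers exist if and only if the plant is safely stabilizable and its set of safe *motions* is contractible, uniformly in the time horizon. A time-periodic dynamic controller then gives exponential δ-ISS with no offset, for every drift error of sufficiently small size and Lipschitz constant. If a safely stabilizable plant fails the criterion, the incremental gain on some compact set grows at least linearly with the horizon, even when the whole command is known in advance. This happens for a triple integrator in a star-shaped safe set.

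## 1 Introduction

An incrementally stable system forgets its initial state and answers nearby inputs with nearby trajectories. This can be certified by contraction metrics [4] or incremental Lyapunov functions [5]. In the absence of constraints, backstepping enforces incremental stability for triangular systems [6], and control contraction metrics give exponential tracking of all trajectories [7]. The input-to-state version, δ-ISS, yields entrainment [5], underlies finite abstractions [8], and is closely related to fading memory [9].

Safety constraints make the design harder. The neural controller of [3] addresses δ-ISS on a compact set. The barrier-function design of [2] leaves a constant offset in the incremental estimate. Sangeerth, Ghosh and Jagtap [1] removed this offset for a drift learned by Gaussian process (GP) regression. Their result needs an input matrix of full row rank, unconstrained inputs, and a star-shaped safe set. Reference governors [10] and safety filters [11, 12] treat more general plants, but their standard guarantees do not compare two trajectories on which the controller intervenes. Topological conditions for stabilization and safety [13, 14] do not address this comparison either.

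We ask for which plants and safe sets the two requirements are compatible. The question needs a third requirement, because a controller that ignores its external input reduces it to ordinary stabilization. When the drift is known, the external input in [1] can produce any safe motion. This matters whenever the closed loop is passed to a planner or to an abstraction procedure. We therefore require *transparency*: a command that is itself a safe motion must be executed.

In this paper we show that the deciding object is the set of safe motions. Farber [15] proved that a continuous motion planner exists exactly when the configuration space is contractible. Our criterion is of the same kind, but the space consists of trajectories, and the contraction must not become slower as the horizon grows. Null-homotopies with such uniform bounds appear in quantitative topology [16].

The contributions, all under Assumptions 3.1 and 3.2 below, are as follows.

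1) Safe, transparent, δ-ISS controllers exist for all compact sets if and only if the plant is safely stabilizable and its safe motions are uniformly contractible. These are open-loop conditions. Causality, exponential forgetting, a linear gain and robustness to small model errors all follow from them (Theorem 5.2).

2) For safely stabilizable plants there is a gap. The best incremental gain over a horizon $T$ is either bounded on every compact set or of order $T$ on some compact set (Theorem 5.3).

3) We verify the criterion for several nonlinear classes, including safely stabilizable torque-limited manipulators that can be slowed to rest. We also show that the rank condition of [1] cannot simply be dropped, and that time dependence of the controller can be unavoidable (Section 6).

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the essential supremum over the interval of definition. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones. We write $s_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\min\{1,s_+\}$. For a signal $p$ with values in $\mathbb R^n\times\mathbb R^m$, the first component $p^x$ is called its *state*.

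## 2 Incremental Input-to-State Stability

A *motion* of $\dot x=F(x,u)$ is a pair $(x,u)$, with $u$ measurable and $x$ locally absolutely continuous, that satisfies the equation almost everywhere. A *command* is any signal $\upsilon=(r,v)\in L^\infty([0,\infty);\mathbb R^n\times\mathbb R^m)$, read as a desired state and input. It need not be safe, continuous, or consistent with the dynamics.

**Definition 2.1 (Response map).** A response map on $K\subset\mathbb R^n$ assigns to each $a\in K$ and each command $\upsilon$ a motion $(x_{a\upsilon},u_{a\upsilon})$ on $[0,\infty)$ with $x_{a\upsilon}(0)=a$.

Every well-posed static or dynamic controller defines a response map. The definition itself does not require causality.

**Definition 2.2 (δ-ISS [5]).** A response map is δ-ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $a,a',\upsilon,\upsilon'$ and $t\ge0$,
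$$\|x_{a\upsilon}(t)-x_{a'\upsilon'}(t)\|\le\beta(\|a-a'\|,t)+\gamma(\|\upsilon-\upsilon'\|_\infty).\tag{1}$$

Our controllers will satisfy the stronger estimate
$$\|x_{a\upsilon}(t)-x_{a'\upsilon'}(t)\|\le C\Big(\mathrm e^{-\kappa t}\|a-a'\|+\operatorname*{ess\,sup}_{0\le s\le t}\mathrm e^{-\kappa(t-s)}\|\upsilon(s)-\upsilon'(s)\|\Big).\tag{2}$$

## 3 Problem Formulation

### 3.1 System and Data

The plant is
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in S,\quad u\in U.\tag{3}$$

**Assumption 3.1.** The safe set $S\subset\mathbb R^n$ is open, $U\subset\mathbb R^m$ is open and convex, and $f,g\in C^2(S)$. There is a point $o=(x_c,u_c)\in S\times U$ with $F(x_c,u_c)=0$.

As in [1], the drift need not vanish anywhere in $S$. A *box* is a set $Q=K\times V$ containing $o$, where $K\subset S$ is compact and $V\subset U$ is compact and convex. Every compact subset of $S\times U$ lies in a box. Decorations carry over to the factors, as in $Q'=K'\times V'$. For each box $Q$ we fix a box $Q^+$ whose interior contains $Q$.

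**Assumption 3.2 (Local tracking).** For each box $Q$ there are $C^1$ matrix functions $M(z)\succ0$ on $S$ and $\Gamma(z,w)$ on $S\times U$ such that, with $A=\partial_xF(z,w)+g(z)\Gamma(z,w)$,
$$\partial_{F(z,w)}M(z)+A^\top M(z)+M(z)A\prec0\qquad\text{for }(z,w)\in Q.\tag{4}$$
Here $\partial_\zeta M$ is the derivative in the direction $\zeta$.

This is a standard condition for local incremental stabilizability [7, 17]. It holds for stabilizable linear plants. It also holds for plants $q^{(l)}=f_0(x)+g_0(x)u$, with $x=(q,\dots,q^{(l-1)})$ and $g_0$ of full row rank, since $\Gamma$ can make $A$ a constant Hurwitz matrix. The plants of [1] are the case $l=1$.

For an unknown drift we use [1, Proposition 4.3 and Lemma 4.6]. Suppose that $S$ is bounded, that the components of $f$ have known norm bounds in squared-exponential reproducing kernel Hilbert spaces on a convex neighborhood of $\bar S$, and that $f$ is sampled with independent Gaussian noise. For $\nu\in(0,1)$, those results give the GP mean $\mu$, numbers $\bar e,L_e$ computed from the data, and an event $\mathcal E$ of probability at least $(1-\nu)^n$ on which
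$$\|f-\mu\|\le\bar e,\qquad\operatorname{Lip}(f-\mu)\le L_e\qquad\text{on }S.\tag{5}$$
This is needed only in Corollary 5.4.

### 3.2 Safe Set and Safe Motions

**Definition 3.3.** The plant is *safely stabilizable* if, for each compact $K\subset S$ containing $x_c$, there are motions $(x_a,u_a)$ on $[0,\infty)$, indexed by $a\in K$ and all lying in one box, such that:

- $x_a(0)=a$ and $x_{x_c}\equiv x_c$;
- $(a,t)\mapsto x_a(t)$ is continuous, and $x_a(t)\to x_c$ uniformly in $a$.

This holds if a locally Lipschitz feedback $S\to U$ makes $x_c$ asymptotically stable with region of attraction $S$.

Given such a family, follow the $x_a$ until all of them lie in a ball around $x_c$ inside $S$, and then move straight to $x_c$. This gives a continuous map
$$\psi:K\times[0,1]\to S,\qquad\psi(a,0)=a,\quad\psi(a,1)=x_c,\tag{6}$$
which is Lipschitz in its second argument, uniformly in $a$.

Let $\mathcal M_T(Q)$ be the set of motions in $Q$ on $[-T,T]$, and let $\mathcal X_T(Q)$ be the set of their states. Both carry the distance given by $\|\cdot\|_\infty$.

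**Definition 3.4.** The safe motions are *uniformly contractible* if, for each box $Q$, there are a box $Q'$ and $\omega\in\mathcal K$ with the following property. For every $T>0$ there is a continuous map $H:\mathcal M_T(Q)\times[0,1]\to\mathcal X_T(Q')$ with $H(\upsilon,0)=\upsilon^x$, $H(\upsilon,1)\equiv x_c$, and
$$\|H(\upsilon,\theta)(t)-H(\upsilon,\theta')(t)\|\le\omega\big((1+|t|)\,|\theta-\theta'|\big).\tag{7}$$

The map $H$ sees the whole motion and may move its endpoints. No modulus of continuity in $\upsilon$ is required, and the maps for different $T$ may be unrelated. The factor $1+|t|$ allows contraction by rescaling time.

### 3.3 Problem Statement

> **Problem 3.5.** Given a box $Q=K\times V$, find a response map on $K$ with the following properties.
>
> (i) *Safety:* all responses lie in one box $Q'$.
>
> (ii) *Incremental stability:* the map is δ-ISS.
>
> (iii) *Transparency:* if $\upsilon=(r,v)$ is a motion in $Q$ on an interval $[0,T']$ and $a=r(0)$, then $x_{a\upsilon}=r$ on $[0,T']$.

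## 4 Approximate Motions

The controller will build an approximate motion and track it.

**Definition 4.1.** An *$\varepsilon$-plan in $Q$* is a pair $p=(z,w)$, with $z$ Lipschitz and $w$ measurable, such that almost everywhere
$$\operatorname{dist}(z,K)\le\varepsilon,\qquad w\in V,\qquad\|\dot z-F(z,w)\|\le\varepsilon.$$

Throughout, $\varepsilon\le1$ is small in terms of the plant and the boxes. **Constants in $O(\varepsilon)$ depend only on the plant and the boxes, never on the length of a time interval.** Lipschitz constants of the maps that we construct may depend on $\varepsilon$ and on the interval.

The first lemma is a variant of the usual tracking estimate [7, 17].

**Lemma 4.2 (Tracking).** *For each box $Q$ there are $\varepsilon_0,\kappa_0,C>0$ with the following property. Let $\Gamma$ be given by Assumption 3.2 for $Q^+$. Let $\|e\|\le\bar e\le\varepsilon_0$ and $\operatorname{Lip}(e)\le\varepsilon_0$ on $K^+$. If $p=(z,w)$ is an $\varepsilon$-plan in $Q$ starting at time $0$, with $0\le\varepsilon\le\varepsilon_0$, then the solution of*
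$$\dot x=F(x,u)+e(x),\qquad u=w+\Gamma(z,w)(x-z),\qquad x(0)=z(0)\tag{8}$$
*exists as long as $p$ does, satisfies $(x,u)\in Q^+$, and obeys $\|x-z\|_\infty\le C(\varepsilon+\bar e)$. For two such plans,*
$$\|x(t)-x'(t)\|\le C\mathrm e^{-\kappa_0t}\|z(0)-z'(0)\|+C\int_0^t\mathrm e^{-\kappa_0(t-s)}\|p(s)-p'(s)\|\,ds.\tag{9}$$

*Proof.* See Appendix A.1. ∎

**Lemma 4.3 (Blending).** *Consider $O(\varepsilon)$-plans in $Q$ whose states are, at each time, within $O(\varepsilon)$ of one another. Any average of them with time-independent weights is an $O(\varepsilon)$-plan in $Q$. So is $(1-\lambda(t))p_0(t)+\lambda(t)p_1(t)$, for two of them and a $1$-Lipschitz function $\lambda$ with values in $[0,1]$.*

*Proof.* Let $(z,w)$ be the average of the plans $(z_\alpha,w_\alpha)$. Then $w\in V$ and $z-z_\alpha=O(\varepsilon)$, so $\dot z_\alpha=F(z,w_\alpha)+O(\varepsilon)$. Since $F(z,\cdot)$ is affine, averaging gives $\dot z=F(z,w)+O(\varepsilon)$. A varying weight adds $\dot\lambda(z_1-z_0)=O(\varepsilon)$. ∎

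**Lemma 4.4 (Finite library).** *Let $X$ be a totally bounded subset of a normed space $E$, and let $\zeta_1\in X$. For $\zeta\in X$, let $p[\zeta]$ be an $O(\varepsilon)$-plan in $Q$ on a fixed compact interval, and suppose that $\zeta\mapsto p[\zeta]^x$ is uniformly continuous. Then there are finitely many $\zeta_i\in X$ and Lipschitz weights $\lambda_i:E\to[0,1]$, with sum one, such that $\hat p[\zeta]=\sum_i\lambda_i(\zeta)p[\zeta_i]$ has the following properties. First, $\hat p[\zeta_1]=p[\zeta_1]$. Second, for $\zeta\in X$, $\hat p[\zeta]$ is an $O(\varepsilon)$-plan in $Q$ whose state is within $\varepsilon$ of $p[\zeta]^x$.*

*Proof.* See Appendix A.2. ∎

Note that $\hat p$ is bounded and Lipschitz from all of $E$ into $L^\infty$, although no continuity was assumed for the input of $p$.

**Lemma 4.5 (Return plans).** *Let the plant be safely stabilizable, and let $Q'$ be the box in Definition 3.3 for $K$. For small $\varepsilon$ there are $T_h>0$ and signals $h[a]:[0,\infty)\to\mathbb R^{n+m}$, $a\in\mathbb R^n$, such that:*

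- *$h[a]^x(0)=a$, $h[a](t)=o$ for $t\ge T_h$, and $h[x_c]\equiv o$;*
- *$(a,t)\mapsto h[a](t)$ is Lipschitz for $a$ in any bounded set;*
- *for $a\in K$, $h[a]$ is an $O(\varepsilon)$-plan in $Q'$.*

*Proof.* Choose $T_h\ge1$ with $\|x_a(t)-x_c\|\le\varepsilon$ for all $a\in K$ and $t\ge T_h-1$. We may take $u_{x_c}\equiv u_c$. Apply Lemma 4.4 to $a\mapsto(x_a,u_a)$ on $[0,T_h]$, with $\zeta_1=x_c$. Blend the result into $o$ during $[T_h-1,T_h]$, and extend it by $o$.

Next, replace the value at each time $t$ by the average over $[t,t+\varepsilon]$. This makes both components Lipschitz in time. By Lemma 4.3, for $a\in K$ we still have an $O(\varepsilon)$-plan $(z,w)$, and $z(0)=a+O(\varepsilon)$. Finally, add $(1-t)_+(a-z(0))$ to the state. ∎

## 5 Main Result

We use contractibility through a discrete version on shrinking time windows.

**Property (C).** For each box $Q$ there is a box $Q'$ such that the following holds for all $\varepsilon,R_0>0$. There are $R\ge R_0$, $N\in\mathbb N$ and, with $T=R+N$, continuous maps $H_0,\dots,H_N:\mathcal M_T(Q)\to\mathcal X_T(Q')$ such that $H_0(\upsilon)=\upsilon^x$, $H_N(\upsilon)\equiv x_c$, and
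$$\|H_i(\upsilon)(t)-H_{i-1}(\upsilon)(t)\|\le\varepsilon\qquad\text{for }|t|\le T-i+1.\tag{10}$$

**Lemma 5.1.** *Uniform contractibility implies (C).*

*Proof.* Choose $\eta>0$ with $\omega(\eta)\le\varepsilon$, and set $R=R_0$. Let
$$\theta_i=\min\Big\{1,\sum_{j=1}^i\frac{\eta}{T-j+2}\Big\}.$$
For $i=N$ the sum is $\eta\sum_{j=2}^{N+1}(R+j)^{-1}$, which diverges with $N$. Hence $\theta_N=1$ for large $N$. By (7), the maps $H_i=H(\cdot,\theta_i)$ satisfy (10). ∎

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, the following are equivalent.*

*(a) Problem 3.5 has a solution, causal or not, for every box.*

*(b) The plant is safely stabilizable and its safe motions are uniformly contractible.*

*(c) For every box $Q$ there are a causal, time-periodic dynamic controller, a box $Q'$, and constants $C,\kappa,\varepsilon_*>0$ with the following property. Let $\|e\|\le\bar e\le\varepsilon_*$ and $\operatorname{Lip}(e)\le\varepsilon_*$ on $K'$, and apply the controller to the plant with drift $f+e$. Then all responses from $K$ lie in $Q'$ and satisfy (2). If $\upsilon=(r,v)$ is a motion of this plant in $Q$ on $[0,T']$ and $a=r(0)$, then $\|x_{a\upsilon}-r\|\le C\bar e$ on $[0,T']$.*

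The main step is (b)⇒(c). Switching to a backup plan, as in [12], gives safety. The difficulty is to pass from never switching to switching at once, with a sensitivity that does not grow with time. When the command starts to look infeasible, our controller slowly falls behind it and thereby obtains a preview. It uses the preview to apply the noncausal contraction and visit $x_c$. A switch to the backup during this visit changes nothing, and from there the switching time can move continuously earlier.

*Proof.* **(c)⇒(a).** Take $e=0$.

**(a)⇒(b).** Use the command $\upsilon\equiv o$. By transparency, the response from $x_c$ is constant. By (1), the responses $x_{ao}$ therefore satisfy Definition 3.3.

Given $Q$, take $\psi$ from (6). Take a solution of Problem 3.5 for a box that contains $Q$ and whose state part contains the image of $\psi$. For $\upsilon=(r,v)\in\mathcal M_T(Q)$, set
$$a_\theta=\psi(r(-T),\theta),\qquad\upsilon_\theta(t)=(1-\theta)\upsilon(t-T)+\theta o\quad(0\le t\le2T),$$
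and extend $\upsilon_\theta$ by $o$. Define
$$H(\upsilon,\theta)(t)=x_{a_\theta\upsilon_\theta}(t+T).\tag{11}$$
Transparency gives the required values at $\theta=0$ and $\theta=1$. Estimate (1) gives continuity. It also gives (7) with $\omega(s)=\beta(Ls,0)+\gamma(Ls)$, where $L$ depends only on $Q$ and $\psi$.

**(b)⇒(c).** We use only safe stabilizability and (C).

*Step 1: Choices and prefilter.* Let $Q_1\supset Q^+$ be a box given by (C) for $Q^+$. Let $Q_2\supset Q_1^+$ be a box given by Definition 3.3 for $K_1^+$, and put $Q'=Q_2^+$. These boxes do not depend on $\varepsilon$. We can therefore fix $\varepsilon$ so small that Lemma 4.2 applies to every $O(\varepsilon)$-plan below, and that the states of those in $Q_1$ lie in $K_1^+$.

Take $h$ and $T_h$ from Lemma 4.5 for $K_1^+$. Take $R\ge T_h$, $N$, $T$ and $H_i$ from (C) for $Q^+$. Put
$$J=\lceil2T/\varepsilon\rceil,\quad P=2(T+J+1),\quad t_k=kP,\quad I_k=[t_k,t_{k+1}),\quad c_k=t_k+P/2.$$

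Let $\tilde F$ be a Lipschitz extension of $F|_{Q^+}$ to $\mathbb R^{n+m}$. Let $(\bar r,\bar v)$ be the pointwise projection of the command onto $\operatorname{conv}(K)\times V$. Define
$$\dot\xi=\tilde F(\bar r,\bar v)+\bar r-\xi,\quad\xi(0)=a,\qquad d=\min\Big\{4,\frac{\|\bar r-\xi\|+\operatorname{dist}(\xi,K)}{\varepsilon}\Big\}.\tag{12}$$
Both $\xi$ and $\dot\xi$ are bounded independently of $a$, $\upsilon$ and $\varepsilon$. There is a constant $C_0$, independent of $\varepsilon$, such that $(\xi,\bar v)$ is a $C_0\varepsilon$-plan in $Q$ on any nondegenerate interval where $d<4$ almost everywhere.

Set $D_k=\operatorname{ess\,sup}_{I_k}d$ and $D_{-1}=0$. Define
$$\vartheta_k=\operatorname{sat}(D_{k-1}-1),\qquad\tau_k=\min\Big\{c_{k+1}-R,\ \operatorname*{ess\,inf}_{t\in I_k}\big[t+2P(4-d(t))\big]\Big\}.\tag{13}$$
These numbers are Lipschitz functions of $d\in L^\infty$. The definition of $\tau_k$ gives three facts.

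- (T1) $\tau_k\ge t_k$, and $d<4$ almost everywhere on $I_k\cap[0,\tau_k]$.
- (T2) If $D_k\le3$, then $\tau_k=c_{k+1}-R>t_{k+1}$.
- (T3) $\min\{\tau_k,t\}$ depends only on $d|_{[0,t]}$, because the bracket in (13) is never less than its time argument.

*Step 2: A Lipschitz version of the contraction.* Let $X$ be the set of states of $C_0\varepsilon$-plans in $Q$ on $[-T,T]$. By the Arzelà–Ascoli theorem, $X$ is totally bounded in $E=C([-T,T];\mathbb R^n)$. For each $\zeta\in X$, choose such a plan with state $\zeta$, and apply Lemma 4.4 to obtain $\hat p$.

The closure of $\hat p[X]$ lies in the convex hull of finitely many plans. It is therefore compact in $L^\infty$ and consists of $O(\varepsilon)$-plans. Tracking with $e=0$ maps this closure continuously into $\mathcal M_T(Q^+)$, by (8) and (9). Let $\Lambda[\zeta]$ be the motion that tracks $\hat p[\zeta]$. Then $\Lambda[\zeta]^x=\zeta+O(\varepsilon)$, and by compactness each map $\zeta\mapsto H_i(\Lambda[\zeta])$ is uniformly continuous on $X$.

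Choose inputs in $V_1$ that generate these states, and apply Lemma 4.4 again. We obtain bounded Lipschitz maps $\Phi_1,\dots,\Phi_N:E\to L^\infty$, where we take $\Phi_N\equiv o$. For $\zeta\in X$, each $\Phi_i[\zeta]$ is an $O(\varepsilon)$-plan in $Q_1$. With the convention $\Phi_0[\zeta]^x=\zeta$, (10) gives
$$\Phi_i[\zeta]^x(s)-\Phi_{i-1}[\zeta]^x(s)=O(\varepsilon)\qquad\text{for }\zeta\in X,\ |s|\le T-i+1.\tag{14}$$

*Step 3: A causal visit to $x_c$.* On the block $I_k$, let $\zeta_k(s)=\xi(c_k+s-J\varepsilon)$ for $|s|\le T$, and put
$$\pi_j(t)=(\xi,\bar v)(t-j\varepsilon)\quad(0\le j\le J),\qquad\pi_{J+i}(t)=\Phi_i[\zeta_k](t-c_k)\quad(1\le i\le N).$$
Define
$$\ell(t)=\min\big\{\vartheta_k(J+N),\,(T+J-|t-c_k|)_+\big\},\qquad y(t)=\sum_{j=0}^{J+N}\big(1-|\ell(t)-j|\big)_+\,\pi_j(t),\tag{15}$$
where terms with zero weight are omitted. At most two consecutive terms occur, and their weights are $1$-Lipschitz in time.

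If $\pi_j$ occurs and $1\le j\le J$, then $t-t_k>j$, so $t-j\varepsilon\in[t_k,t]$. If $\pi_{J+i}$ occurs, then $|t-c_k|<T-i+1$, and in particular $t>c_k-T$. Since $J\varepsilon\ge2T$, the window $\zeta_k$ uses only times in $[t_k,c_k-T]$. Thus $y(t)$ depends only on $\vartheta_k$ and on $(\xi,\bar v)|_{[t_k,t]}$. It has three further properties.

- (Y1) Near the ends of each block, $y=(\xi,\bar v)$. The signal $y$ is bounded and $y^x$ is Lipschitz in time, uniformly in $a$ and $\upsilon$. The restriction $y|_{I_k}\in L^\infty$ is a Lipschitz function of $\vartheta_k$ and $(\xi,\bar v)|_{I_k}$.
- (Y2) If $D_{k-1}\ge2$, then $\vartheta_k=1$ and $y=o$ on $[c_k-R,c_k+R]$.
- (Y3) If $\tau_k>t_k$, then $y$ is an $O(\varepsilon)$-plan in $Q_1$ on $I_k\cap[0,\tau_k]$.

The first two are read off from (15). For (Y3), fact (T1) shows that each $\pi_j$ that occurs is an $O(\varepsilon)$-plan there, with $\zeta_k\in X$ whenever $j>J$. Consecutive terms have $O(\varepsilon)$-close states, by the bound on $\dot\xi$ and by (14). Now apply Lemma 4.3.

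*Step 4: Switching to a return plan.* For $\tau\ge0$, let
$$(y\triangleright\tau)(t)=\begin{cases}y(t),&t\le\tau,\\ h[y^x(\tau)](t-\tau),&t>\tau.\end{cases}$$
This signal has a continuous state and equals $o$ from time $\tau+R$ on. On $I_k$ define
$$p^{\rm I}=y\triangleright\tau_k,\qquad p^{\rm II}=\begin{cases}y\triangleright\min\{\tau_{k-1},\tau_k\}&\text{on }[t_k,c_k],\\ y\triangleright\max\{\tau_k,c_k\}&\text{on }(c_k,t_{k+1}).\end{cases}$$
Set $p=p^{\rm I}$ if $D_{k-1}\le2$, and $p=p^{\rm II}$ otherwise.

**The controller is (8) for this plan $p$, with Lemma 4.2 applied to $Q_2$.** It is causal by Step 3 and (T3), and its rules repeat with period $P$.

The two formulas agree when $2\le D_{k-1}\le3$. In that case $\tau_{k-1}=c_k-R$ and (Y2) applies. Recall that $h[x_c]\equiv o$. If $\tau_k\le c_k$, both formulas give $y\triangleright\min\{\tau_k,c_k-R\}$. If $\tau_k>c_k$, both give $y\triangleright\tau_k$. Consequently, for $k\ge1$ and all data,
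$$p=(1-\chi_k)p^{\rm I}+\chi_kp^{\rm II}\ \text{ on }I_k,\qquad\chi_k=\operatorname{sat}(D_{k-1}-2).\tag{16}$$

*Step 5: Safety.* We show that $p$ is an $O(\varepsilon)$-plan in $Q_2$. Its initial state is $a$.

First, $p^x$ is continuous. When $p^{\rm II}$ is used, its state tends to $x_c$ from both sides of $c_k$, by $\tau_{k-1}\le c_k-R$ and (Y2). At $t_{k+1}$, the left limit is $(y\triangleright\tau_k)^x(t_{k+1})$ under either formula. If $\tau_k\ge t_{k+1}$, this equals $y^x(t_{k+1})$, which is also the value from the right. If $\tau_k<t_{k+1}$, then $D_k>3$ by (T2). The next block then uses $p^{\rm II}$ and continues $y\triangleright\tau_k$.

Second, on $I_k$ the plan follows $y$ only before $\tau_k$, where (Y3) applies.

Third, consider a return piece used on $I_k$, with starting time $\tau$. If $\tau=t_{k-1}$, or if the piece starts at $c_k$ in $p^{\rm II}$, it equals $o$ on this block. In the other cases $\tau\in I_j$ and $\tau\le\tau_j$ for some $j\in\{k-1,k\}$.

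- If $\tau>t_j$, then (Y3) gives $y^x(\tau)\in K_1^+$.
- Otherwise $\tau=t_k$. Either $k=0$ and $y^x(\tau)=a$, or $\tau_{k-1}\ge t_k$ and (Y3) on the previous block gives $y^x(\tau)\in K_1^+$.

By Lemma 4.5, every return piece is therefore an $O(\varepsilon)$-plan in $Q_2$. Take $\varepsilon_*\le\min\{\varepsilon_0,\varepsilon/2\}$. Lemma 4.2 shows that all responses lie in $Q'$.

*Step 6: The incremental estimate.* Primes refer to a second pair $(a',\upsilon')$, and constants $C$ may now depend on $\varepsilon$. Compare $y\triangleright\tau$ with $y'\triangleright\tau'$, where $\tau\le\tau'$. Before $\tau$ their difference is $y-y'$. On $[\tau,\tau']$ it is bounded. After $\tau'$, by Lemma 4.5 and (Y1), it is at most
$$C\big(\|y^x(\tau)-y'^x(\tau)\|+|\tau-\tau'|\big).$$
Together with (13), (16) and (Y1), this gives
$$\int_{I_k}\|p-p'\|\,ds\le C\operatorname*{ess\,sup}_{[t_{k-2},t_{k+1}]\cap[0,\infty)}\big(\|\xi-\xi'\|+\|\upsilon-\upsilon'\|\big),\tag{17}$$
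with $C$ independent of $k$.

Fix $0<\kappa<\min\{1,\kappa_0\}$ and a time $t$. Let $B$ be the expression in parentheses in (2). By causality we may assume that $\upsilon=\upsilon'$ after time $t$. Then $\|\upsilon(s)-\upsilon'(s)\|\le B\mathrm e^{\kappa(t-s)}$ for almost every $s$, and $\|a-a'\|\le B\mathrm e^{\kappa t}$. Variation of constants in (12) gives $\|\xi(s)-\xi'(s)\|\le CB\mathrm e^{\kappa(t-s)}$. By (9) and (17),
$$\|x(t)-x'(t)\|\le CB+CB\sum_{k:\,t_k\le t}\mathrm e^{-(\kappa_0-\kappa)(t-t_k)}.$$
The sum is bounded independently of $t$, which proves (2).

*Step 7: Transparency.* Let $(r,v)$ be a motion in $Q$ of the plant with drift $f+e$ on $[0,T']$, and let $a=r(0)$. On this interval,
$$\tfrac{d}{dt}(\xi-r)=-(\xi-r)-e(r).$$
Hence $\|\xi-r\|\le\bar e$ and $d\le2\bar e/\varepsilon\le1$. Up to time $T'$ we therefore have $\vartheta_k=0$, no switch occurs, and $p=(\xi,v)$. This is a $C\bar e$-plan, so Lemma 4.2 gives $\|x-r\|\le C\bar e$ after enlarging $C$. ∎

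The controller stores $\xi$ and the last $3P$ time units of data, and it is initialized with the measured state. Trajectories from $K$ remain in the larger compact set $K'\subset S$. The libraries and the constants may be very large, and we make no claim of computational efficiency.

We next quantify failure of the criterion. For boxes $Q,Q'$ and a horizon $T$, consider maps that send $a\in K$ and $\upsilon\in L^\infty([0,T];\mathbb R^{n+m})$ to a motion in $Q'$ on $[0,T]$ starting at $a$. Require $x_{a\upsilon}=\upsilon^x$ whenever the whole of $\upsilon$ is a motion in $Q$ starting at $a$. No causality is required. Let $\mathcal G_{Q,Q'}(T)$ be the infimum of the constants $G$ for which some such map satisfies
$$\|x_{a\upsilon}-x_{a'\upsilon'}\|_\infty\le G\big(\|a-a'\|+\|\upsilon-\upsilon'\|_\infty\big),$$
with $\inf\emptyset=\infty$.

**Theorem 5.3 (Bounded or linear gain).** *Let Assumptions 3.1 and 3.2 hold, and let the plant be safely stabilizable.*

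*(i) For every $Q$ there are $Q'$ and $C$ with $\mathcal G_{Q,Q'}(T)\le C(1+T)$ for all $T$.*

*(ii) If the conditions of Theorem 5.2 hold, then for every $Q$ there is $Q'$ with $\sup_T\mathcal G_{Q,Q'}(T)<\infty$.*

*(iii) Otherwise there is $Q$ such that $\liminf_{T\to\infty}\mathcal G_{Q,Q'}(T)/T>0$ for every $Q'$.*

*Proof.* (i) Use (12) and return plans for $K^+$. Track the plan $(\xi,\bar v)\triangleright\tau$, where
$$\tau=\min\Big\{T,\operatorname*{ess\,inf}_{0\le t\le T}[t+T(4-d(t))]\Big\}.$$
As in (T1), $d<4$ almost everywhere before $\tau$. Hence this is an $O(\varepsilon)$-plan in a box independent of $T$. For a motion in $Q$ starting at $a$, we have $d=0$ and $\tau=T$, so the motion is reproduced.

Put $b=\|a-a'\|+\|\upsilon-\upsilon'\|_\infty$. Then $|\tau-\tau'|\le CTb$. As in Step 6, the difference of the two plans is bounded between $\tau$ and $\tau'$ and is at most $C(1+T)b$ elsewhere. Now apply (9).

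(ii) This follows from (2).

(iii) Suppose that for every $Q$ some $Q'$ makes the lower limit zero. Given $Q$, enlarge it as in the proof of (a)⇒(b), and apply (11) to finite-horizon maps for the enlarged box. Along a sequence $T\to\infty$, we obtain contractions $H$ with values in a fixed box and with Lipschitz constant $L_T$ in $\theta$, where $L_T/T\to0$.

Given $\varepsilon$ and $R_0$, take $T\ge2R_0$ in this sequence with $N:=1+\lceil L_T/\varepsilon\rceil\le T/2$. Then $R=T-N$ and $H_i=H(\cdot,i/N)$ satisfy (C). Steps 1–7 now give condition (c) of Theorem 5.2. ∎

Thus, for a safely stabilizable plant, offline planners with sublinear gain on every box already imply causal controllers with exponential forgetting.

**Corollary 5.4 (Learned drift).** *Fix a box $Q$. On the event $\mathcal E$ in (5), the following hold.*

*(i) Suppose that the model $(\mu,g)$ satisfies the assumptions and condition (b) of Theorem 5.2, and that $\bar e,L_e\le\varepsilon_*$ for its controller. Then this controller has the properties in (c) on the true plant.*

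*(ii) Suppose that the true plant satisfies those assumptions and (b), and let $\eta>0$. There is $\varepsilon_1>0$, independent of the data, with the following property. If $\bar e,L_e\le\varepsilon_1$, then one controller is safe, satisfies (2), and is transparent up to an error $\eta$, simultaneously for all drifts that obey the bounds (5).*

*Proof.* For (i), take $e=f-\mu$. For (ii), every such drift differs from $f$ by at most $2\varepsilon_1$ in size and in Lipschitz constant. Apply (c) to $f$, and choose $\varepsilon_1$ with $2\varepsilon_1\le\min\{\varepsilon_*,\eta/C\}$. ∎

## 6 Case Studies

Assumption 3.1 is in force, and every plant below satisfies Assumption 3.2 by the remarks that follow it. "Solvable" means that Problem 3.5 has a solution for every box.

### 6.1 Plants That Can Be Slowed Down

Call a plant *slowable* if there are maps $\Delta_s:S\to S$ and $\Upsilon_s:S\times U\to U$, jointly continuous in $s\in[0,1]$ and their arguments, with the following properties:

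- $\Delta_1=\mathrm{id}$, $\Delta_0(x_c)=x_c$, and $F(\Delta_0(x),\Upsilon_0(x,u))=0$;
- for $0<s\le1$ and each motion $(r,v)$ in a box, $t\mapsto\big(\Delta_s(r(st)),\Upsilon_s(r(st),v(st))\big)$ is a motion.

**Proposition 6.1.** *Under Assumptions 3.1 and 3.2, a slowable plant is solvable if and only if it is safely stabilizable.*

*Proof.* By Theorem 5.2, it suffices to derive uniform contractibility from safe stabilizability. First deform $r$ through $\Delta_s(r(s\,\cdot))$, with $s$ decreasing from $1$ to $0$. Then pass through the constant states $\Delta_0(\psi(r(0),\theta))$. All these motions lie in a box independent of $T$. We have $\|r(st)-r(s't)\|\le L|t||s-s'|$, with $L$ depending only on $Q$. Uniform continuity of $\Delta$ and $\psi$ on compact sets now gives (7). ∎

**Corollary 6.2.**

*(i) Consider a manipulator $\mathsf M(q)\ddot q+\mathsf C(q,\dot q)\dot q+\mathsf G(q)=u$, with $\mathsf M\succ0$ and $\mathsf C$ linear in $\dot q$. Suppose that $(q,\dot q)\in S$ implies $\mathsf G(q)\in U$ and $(q,s\dot q)\in S$ for $0\le s\le1$. It is solvable if and only if it is safely stabilizable.*

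*(ii) Let $g$ have full row rank, and suppose that every $x\in S$ is an equilibrium for some $u\in U$. The plant is solvable if and only if $S$ is contractible.*

*(iii) Consider $q^{(l)}=f_0(x)+g_0(x)u$, with $g_0$ of full row rank, $U=\mathbb R^m$, and the sole constraint $q\in Y$ for an open set $Y$. It is solvable if and only if $Y$ is contractible.*

*Proof.* Each plant is slowable.

- In (i), take $\Delta_s=(q,s\dot q)$ and $\Upsilon_s=s^2u+(1-s^2)\mathsf G(q)$.
- In (ii), full rank gives local continuous solutions $u_0(x)\in U$ of $F(x,u_0(x))=0$, and a partition of unity joins them. Take $\Delta_s=\mathrm{id}$ and $\Upsilon_s=su+(1-s)u_0(x)$.
- In (iii), let $\Delta_s$ multiply $q^{(i)}$ by $s^i$. With $\dagger$ denoting the pseudoinverse, take $\Upsilon_s=g_0(\Delta_sx)^\dagger\big[s^l(f_0(x)+g_0(x)u)-f_0(\Delta_sx)\big]$.

It remains to identify safe stabilizability in (ii) and (iii). By (6), it makes $S$ connected with trivial homotopy groups, hence contractible by Whitehead's theorem [19]. In (iii), $S$ and $Y$ are homotopy equivalent.

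Conversely, a contractible open subset of Euclidean space has a smooth contraction $\Psi$ to any chosen point that fixes this point and is stationary near both ends of $[0,1]$. Extend it constantly to later times.

In (ii), take $x_a(t)=\Psi(a,\eta t)$ and $u_a=u_0(x_a)+g(x_a)^\dagger\dot x_a$. In (iii), for $a=(a_0,\dots,a_{l-1})$, take
$$q_a(t)=\Psi(a_0,t)+\varphi(t/\eta)\sum_{i=1}^{l-1}\frac{a_it^i}{i!},$$
where $\varphi$ is smooth, compactly supported, and equal to $1$ near $0$. On any compact set of initial states, these families satisfy Definition 3.3 for small $\eta$. ∎

### 6.2 A Triple Integrator in a Star-Shaped Set

For a linear plant, star-shapedness of $S$ about the controlled equilibrium gives the contraction $H=(1-\theta)r+\theta x_c$. Star-shapedness about an arbitrary point is not enough. Consider
$$\dddot q=u\in\mathbb R,\qquad x=(q,\dot q,\ddot q),\qquad S=\mathbb R^3\setminus\{(0,0,b):b\le0\},\qquad x_c=(1,0,0).$$
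This set is star-shaped about $(0,0,1)$.

**Proposition 6.3.** *This plant is safely stabilizable but not solvable.*

*Proof.* Let $\sigma=\ddot q+2\dot q+q-1$, and choose $u$ so that $\dot\sigma=-k\sigma$. Trajectories from a compact $K\subset S$ are bounded uniformly in $k\ge1$ and converge uniformly to $x_c$.

Suppose that one of them meets the removed half-line at time $t$. Then $\sigma(0)\le\sigma(t)\le-1$, which forces $t=O(1/k)$. It follows that $q(0),\dot q(0)=O(1/k)$ and $\ddot q(0)\le O(1/k)$. For large $k$ this is impossible, since $K$ has positive distance from the half-line. The plant is therefore safely stabilizable.

We claim that for each box $Q'$ there is $\delta>0$ such that every motion in $Q'$ on $[t-1,t+1]$ satisfies
$$q(t)\ge0\quad\Longrightarrow\quad\max_{|s-t|\le1}q(s)\ge\delta.\tag{18}$$
Otherwise, the Arzelà–Ascoli theorem gives a $C^2$ limit $q$, with state in $K'$, that has an interior maximum equal to $0$. At that point $q=\dot q=0$ and $\ddot q\le0$, which is outside $S$.

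Now take a box containing the rest motions $q\equiv\pm1$ and a safe path between their states, and suppose that Problem 3.5 has a solution. Move the initial state along this path and the constant command along a segment, in small steps. By (1) and transparency, we obtain responses $q_0\equiv1,q_1,\dots,q_N\equiv-1$ with $\|q_j-q_{j-1}\|_\infty\le\delta$.

Start at time $s_0=N+1$, where $q_0(s_0)\ge\delta$. If $q_{j-1}(s_{j-1})\ge\delta$, then $q_j(s_{j-1})\ge0$. By (18), $q_j(s_j)\ge\delta$ for some $s_j$ with $|s_j-s_{j-1}|\le1$. For $j=N$ this contradicts $q_N\equiv-1$. ∎

The obstruction persists when $S$ is intersected with a large ball, which gives a bounded star-shaped set. It also persists if a constant smaller than $\delta$ is added to (1). For this plant, an offset like the one in [2] cannot be removed by a better design or analysis while transparency is kept. By Theorem 5.3, the optimal gain on some box grows linearly with the horizon.

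### 6.3 Time Dependence Can Be Necessary

Periodic feedback is known to overcome some obstructions to stabilization [18]. The same occurs here, even for a fully actuated plant. Take $\dot x=u$ in $\mathbb R^3$ with $\|u\|<1$. Write $\varrho=(x_1^2+x_2^2)^{1/2}$, and let $S$ be the space around a table with one leg:
$$S=\{x_3>0\}\setminus\big(\{\varrho\le1,\ x_3\le1\}\cup\{\varrho\le10,\ x_3=1\}\big).$$

**Proposition 6.4.** *This plant is solvable. For some box, however, no solution is given by a time-invariant controller whose closed loop is δ-ISS in its full state on a bounded invariant set containing the initial conditions.*

*Proof.* To contract $S$, push the points below the table top radially outward, with a cutoff near the axis above the table. Then lift all points into the convex set $\{x_3>1\}$. Corollary 6.2(ii) gives solvability.

Let $\upsilon$ be uniform motion with period $14$ on the circle $\varrho=2$, $x_3=1/2$. Its speed is $4\pi/14<1$. Suppose that a time-invariant controller as in the statement exists for a box containing $\upsilon$.

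Apply the command $(1-\theta)\upsilon+\theta o$. Comparing a trajectory with its shifts by multiples of $14$, as in [5], shows that the plant state converges to a $14$-periodic loop in $K'$. By δ-ISS, this loop is independent of the initial condition and continuous in $\theta$. It is the circle for $\theta=0$ and a point for $\theta=1$. Its length is always less than $14$.

Consider the set of $\theta$ for which the loop lies in $\{1<\varrho<10,\ 0<x_3<1\}$ and winds around the axis. This set is open and contains $0$. A winding loop of length less than $14$ has $\varrho<7$, and limiting loops lie in $S$, so the set is also closed. It therefore contains $\theta=1$, a contradiction. ∎

## 7 Conclusion

For control-affine plants with a safe controlled equilibrium and a local tracking metric, safety, δ-ISS and transparency are compatible on all compact sets exactly when the plant is safely stabilizable and its safe motions are uniformly contractible. The resulting guarantee has no offset and survives sufficiently small learning errors. When a safely stabilizable plant fails the criterion, even full preview cannot prevent linear growth of the gain. We have not characterized the plants that admit time-invariant controllers. Plants that violate Assumption 3.2, such as nonholonomic vehicles that can stop, are also not covered.

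## Appendix

### A.1 Proof of Lemma 4.2

Write $F_e(x,z,w)=F(x,w+\Gamma(z,w)(x-z))+e(x)$ and $|b|_z=(b^\top M(z)b)^{1/2}$. For $e=0$, the Jacobian of $F_e$ in $x$ at $x=z$ is the matrix $A$ in (4). By compactness and the mean value theorem, there are $\rho,\kappa_0>0$ such that, with $b=x-x'$,
$$b^\top\partial_\zeta M(z)\,b+2b^\top M(z)\big(F_e(x,z,w)-F_e(x',z,w)\big)\le-2\kappa_0|b|_z^2.\tag{19}$$
This holds whenever $\operatorname{dist}(z,K)\le\rho$, $w\in V$, $\|\zeta-F(z,w)\|\le\rho$, $\operatorname{Lip}(e)\le\rho$, and $x,x'$ are within $2\rho$ of $z$. Shrink $\rho$ so that all these states, together with their inputs in (8), lie in the interior of $Q^+$.

Take $\zeta=\dot z$ and $x'=z$. Since $\|\dot z-F_e(z,z,w)\|\le\varepsilon+\bar e$, we obtain
$$\tfrac d{dt}|x-z|_z\le-\kappa_0|x-z|_z+C(\varepsilon+\bar e)$$
almost everywhere, as long as $\|x-z\|\le\rho$. For sufficiently small $\varepsilon_0\le\rho$, the bound $\rho$ is never reached. This proves existence, the inclusion in $Q^+$, and the first estimate.

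Now consider two plans, and let $W=|x-x'|_z$. At times when $\|z-z'\|\le\rho$, inequality (19) applies, and
$$\|F_e(x',z,w)-F_e(x',z',w')\|\le C\|p-p'\|.$$
Hence $\dot W\le-\kappa_0W+C\|p-p'\|$. At all other times, $W$ and $\dot W$ are uniformly bounded and $\|p-p'\|>\rho$, so the same inequality holds with a larger $C$. Integration gives (9). ∎

### A.2 Proof of Lemma 4.4

Choose $\delta>0$ such that $\|\zeta-\zeta'\|\le2\delta$ implies $\|p[\zeta]^x-p[\zeta']^x\|_\infty\le\varepsilon$ on $X$. Take a finite $\delta$-net $\{\zeta_i\}\subset X$ that contains $\zeta_1$. On $E$ define
$$\phi_1(\zeta)=(2\delta-\|\zeta-\zeta_1\|)_+,\qquad\phi_i(\zeta)=\min\{(2\delta-\|\zeta-\zeta_i\|)_+,\ \|\zeta-\zeta_1\|\}\quad(i\ge2).$$
Set $\lambda_i=\phi_i/\max\{\delta,\sum_j\phi_j\}$ for $i\ge2$, and $\lambda_1=1-\sum_{i\ge2}\lambda_i$. These weights are nonnegative and Lipschitz, and $\lambda_1(\zeta_1)=1$.

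On $X$ we have $\sum_j\phi_j\ge\delta$, so $\lambda_i=\phi_i/\sum_j\phi_j$ for every $i$. Thus only points $\zeta_i$ within $2\delta$ of $\zeta$ contribute. Their states are within $\varepsilon$ of $p[\zeta]^x$, and Lemma 4.3 completes the proof. ∎
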